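# Approximate nearest-neighbor recall on power-law potential surfaces

Claude

*Autonomous unpublished manuscript*

In the associative memory of Dembo and Zeitouni, each stored point of $\mathbb R^N$ attracts the cue through a potential that decays as the power $-s$ of the distance. We ask whether the charges of the stored points can be chosen so that the recalled point is close to the best match, wherever the cue lies. Let $N\ge3$. For $s>N-1$, every finite set admits positive charges under which almost every cue reaches a memory at most $A$ times as far away as the nearest one. No trajectory ever leaves the corresponding ball around its cue. The constant $A$, which we do not estimate, depends only on $N$ and $s$, and *not on the number, spacing, or arrangement of the memories*. For $0<s<N-1$, a range that includes the Coulomb law, no such constant exists. The case $s=N-1$ is left open.

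## I. INTRODUCTION

An associative memory should return the stored item that best matches its cue. Dembo and Zeitouni (Ref. 1; see also Ref. 2) replaced Hopfield's energy (Ref. 3) by a sum of potentials, one for each memory. For power laws with $s\ge N-2$, any finite set is then stored without spurious states. With equal charges and $s>N-1$, each basin also contains a ball whose radius is a fixed fraction of the smallest distance between two memories.

Three difficulties remain.

(a) The guaranteed radius is set by the closest pair in the whole memory.

(b) A cue outside the guaranteed balls reaches some memory, but nothing relates that memory to the cue.

(c) Recall still depends on context. With equal charges and any fixed $s$, a large enough cluster captures cues lying arbitrarily near a distant, isolated memory.

The later guarantees known to us are also local. They concern cues near a pattern that is random or well separated from the others (Refs. 4–6), or near a word of a special code (Ref. 7). The global shape of basins has been studied for certain random point sets, under the name gravitational allocation (Ref. 8), where tail bounds on their diameters are known. Here we remove all three difficulties for arbitrary sets, keeping the force law and choosing only the charges.

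Let $S\subset\mathbb R^N$ be finite, with $N\ge 3$, and put $d(x)=\operatorname{dist}(x,S)$. Charges $q_u>0$ define a measure $\mu=\sum q_u\delta_u$ and the motion

$$\dot x=\nabla W(x),\qquad W(x)=\int|x-u|^{-s}\,\mu(du).\tag{1}$$

In the notation of Ref. 1, $V=-W$ and $m=s/2$. Call the charges *$A$-faithful* if the trajectory of almost every cue $x$ converges to a memory $u$ with

$$|x-u|\le A\,d(x).\tag{2}$$

This is the usual requirement of approximate nearest-neighbor search (Ref. 9).

**Theorem 1.** Let $N\ge3$ and $s>N-1$. There is $A=A(N,s)$ such that every finite nonempty $S\subset\mathbb R^N$ admits positive charges for which every trajectory satisfies

$$|x(t)-x(0)|\le A\,d(x(0))\tag{3}$$

as long as it exists. Almost every trajectory reaches a memory in finite time. In particular, the charges are $A$-faithful.

**Theorem 2.** Let $N\ge3$ and $0<s<N-1$. For every $A$ there is a finite set that admits no $A$-faithful positive charges.

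*Remarks.* (1) Up to a null set, the basin of $u$ in Theorem 1 contains all cues more than $A$ times closer to $u$ than to any other memory. It contains no cue that is more than $A$ times closer to some other memory than to $u$.

(2) The same holds for the joint basin of any group of memories. Clusters are therefore recalled correctly at all scales at once.

(3) For $N-2\le s<N-1$ there are no spurious states, yet faithful recall is in general impossible.

The distribution of charge from coarse to fine scales is modeled on the construction of doubling measures by Vol'berg and Konyagin (Ref. 10). The *values* of such potentials have been used as regularized distances to Ahlfors regular sets (Ref. 11). Values alone do not give (3), because a cue can drift a long way along an almost level channel. We block these channels with Yomdin's quantitative Sard theorem (Ref. 12), in the spirit of Donaldson's transversality argument (Ref. 13), and combine the local choices by the Lovász local lemma (Ref. 14).

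Section II constructs the charges. Section III confines the trajectories and deduces Theorem 1. Section IV treats infinite sets and large exponents. The remaining proofs are in the Appendix.

## II. CHOICE OF THE CHARGES

Throughout Secs. II and III, $s>N-1$. Constants $C,c>0$ depend only on $N$ and $s$ unless stated otherwise, and never on $S$. We write $\sigma(z)$ for $\sigma(\{z\})$.

A cue near one group of memories might be drawn toward a heavier group, and from there toward a still heavier one. To prevent this, $W$ should be larger close to $S$ than somewhat farther out. When $s\le N$, distant charges can dominate $W$, so they must be balanced much as on a conductor. The first lemma does this at a single scale.

**Lemma 1.** There are $C_0\ge1$, $c_0>0$ and $H\ge30$, depending only on $N,s$, and for each $L$ a number $M=M(N,s,L)$, with the following property. Every finite 1-separated set $\Lambda$ carries a measure $\sigma$ such that

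$$1\le\sigma(z)\le M,\qquad \sigma(B(z,\rho))\le C_0\rho^N\sigma(z)\qquad(z\in\Lambda,\ \rho\ge1),\tag{4}$$

and

$$\sum_{v\in\Lambda}\sigma(v)\left[(|z-v|+10)^{-s}-(|y-v|-10)^{-s}\right]\ge c_0[\sigma(z)+\sigma(z')]\tag{5}$$

whenever $z,z'\in\Lambda$, $\operatorname{dist}(y,\Lambda)\ge H$, $|y-z'|\le H+1$ and $|y-z|\le L+2$.

It is essential that only $M$ depends on the range $L$.

We now join the scales. Fix $\epsilon\in(0,1)$, $\xi>0$, $p$ and $D$ so that

$$s+1>N+2\epsilon,\qquad 2\xi(N+\epsilon)<\epsilon,\qquad p\xi\ge N+1,\qquad D=5H+17,$$

and put $\varphi(x)=(3-|x|)_+^p$. Let $\theta>0$ be small in terms of $N,s$, and let $b>0$ be small in terms of $N,s,L$.

For $j\in\mathbb Z$, let $r_j=b^j$ and let $\Lambda_j$ be a maximal $r_j$-separated subset of $S$. Let $\sigma_j$ be the measure on $\Lambda_j$ given by Lemma 1 with $r_j$ as the unit of length. While $r_j>\operatorname{diam}S$, the set $\Lambda_j$ is a single point, and $\mu_j$ is the unit charge there. We pass from $\mu_j$ to a measure $\mu_{j+1}$ on $\Lambda_{j+1}$ in two steps.

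(a) *Exchange.* For each ordered pair $v\ne z$ in $\Lambda_j$ with $|v-z|\le Dr_j$, move the charge $\theta\lambda_{j,v,z}\,\mu_j(v)$ from $v$ to $z$. The numbers $\lambda_{j,v,z}\in[0,1]$ are the *parameters of generation $j$*. Call the result $\mu_j'$. For small $\theta$ we have $\mu_j'\ge\mu_j/2$.

(b) *Refinement.* Each $v\in\Lambda_j$ divides its charge among the points $z\in\Lambda_{j+1}$ in proportion to $\varphi((z-v)/r_j)\sigma_{j+1}(z)$. Let $Z_v$ be the sum of these weights. Then

$$\mu_{j+1}=g_{j+1}\sigma_{j+1},\qquad g_{j+1}=\sum_{v}\omega_v,\qquad \omega_v(z)=\frac{\mu_j'(v)}{Z_v}\,\varphi\!\left(\frac{z-v}{r_j}\right).\tag{6}$$

For large $j$ we have $\Lambda_j=S$, and neither step moves anything. The final measure $\mu$ defines the charges. They are positive, and only finitely many parameters are involved.

After the exchange of generation $j$, charge travels a total distance of at most $4r_j$. Including that exchange, it travels at most $(D+4)r_j$.

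**Lemma 2.** For small $b$, all parameter values, all $z\in\Lambda_j$ and $\rho\ge1$,

$$\mu_j(B(z,\rho r_j))\le2C_0\rho^{N+\epsilon}\mu_j(z),\qquad \mu(B(z,\rho r_j))\le C\rho^{N+\epsilon}\mu_j(z).\tag{7}$$

Moreover, if $z,z'\in\Lambda_{j+1}$ and $|z-z'|\le b^{2\xi-1}r_{j+1}$, then

$$\sum_v|\omega_v(z)-\omega_v(z')|\le Cb^\xi g_{j+1}(z).\tag{8}$$

Thus, over a wide window, $\mu_j$ is almost a constant multiple of $\sigma_j$. This preserves the barrier.

**Lemma 3.** For small $\theta$ and $b$, all parameter values, and all $j$: if $d(x)=r_j$, $d(y)=Hr_j$ and $|x-y|\le Lr_j$, then $W(x)>W(y)$.

## III. BASINS OF ATTRACTION

It remains to exclude long journeys alongside $S$. For $\beta\in\{1,b\}$ define the layer

$$\mathcal L_j^\beta=\{x:\ \beta r_j\le d(x)\le Hr_j\}.$$

Fix $j$ and rescale lengths so that $r_j=1$. Given an integer $n$, put $\ell=nT$, where $T=T(N,s,n)$ is a large number fixed in the proof of Lemma 4.

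A path in $\mathcal L_j^\beta$ is *admissible* for $z\in\Lambda_j$ if it starts within $H+1$ of $z$ and ends when it first reaches distance $\ell$ from its start. Define

$$\Phi_{\beta,n}(j,z)=\frac1{\mu_j(z)}\inf\ \max\{\max|\nabla W|,\ \operatorname{osc}W\}.\tag{9}$$

The inner maximum and the oscillation are taken along a path, and the infimum is over admissible paths. If there are none, $\Phi=\infty$. This is the case for all but finitely many $j$. A small value of $\Phi$ indicates an almost level channel.

**Lemma 4.** Suppose the parameters are independent, each uniform on a subinterval of $[0,1]$ of length $\delta$. Then

$$\Pr\{\Phi_{\beta,n}(j,z)\le\eta\}\le C(N,s,n,\beta,\delta)\,\eta^{n/2}.$$

**Lemma 5.** There are $n_1$ and $\eta_1>0$, depending only on $N,s$, with the following property. For every $L$ and all sufficiently small $b$ there are $n_2$ and $\eta_2>0$, independent of $S$, such that some choice of the parameters gives

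$$\Phi_{1,n_1}(j,z)\ge\eta_1,\qquad\Phi_{b,n_2}(j,z)\ge\eta_2\qquad\text{for all }j\text{ and }z\in\Lambda_j.$$

**Lemma 6.** If $\Phi_{\beta,n}(j,z)\ge\eta$ for all $z\in\Lambda_j$, then every arc of a trajectory contained in $\mathcal L_j^\beta$ stays within $L^*r_j$ of its start. Here $L^*$ depends only on $N,s,n,\beta,\eta$.

*Proof of Theorem 1.* Let $L_1$ be the constant of Lemma 6 for $(n,\beta,\eta)=(n_1,1,\eta_1)$. It depends only on $N,s$. Carry out the construction with $L=L_1$, fix $b$ small enough, and choose the parameters by Lemma 5. Let $L_2$ be the constant of Lemma 6 for $(n_2,b,\eta_2)$.

A trajectory that has visited $\{d\le r_j\}$ never afterwards reaches $\{d=Hr_j\}$. Otherwise one of its arcs would cross $\mathcal L_j^1$ from the inner to the outer boundary. The ends of this arc would be within $L_1r_j$ of each other. By Lemma 3, $W$ would have decreased, which is impossible under (1).

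Now let $r_{j+1}<d(x(0))\le r_j$. Until the trajectory reaches $\{d=r_{j+1}\}$, it remains in $\mathcal L_j^b$, and so moves at most $L_2r_j$. If it does reach that set, repeat the argument with $j+1$. The total displacement is at most $L_2r_j/(1-b)$. This gives (3) with $A=2L_2/b$.

A large ball containing $S$ is forward invariant. Consider the cues in this ball whose trajectories exist for all time outside $S$. The time-one map sends this set injectively into itself. Its Jacobian exceeds 1, since $\Delta W>0$. The set therefore has measure zero. Every other trajectory comes arbitrarily close to $S$ within a finite time. Applying (3) from those moments shows that it converges to a point of $S$. □

## IV. EXTENSIONS AND LIMITATIONS

### A. Infinite sets of memories

Because $A$ is independent of the number of memories, the result extends to curves, surfaces and fractals.

**Corollary.** For $N\ge3$ and $s>N-1$, every nonempty compact set $S\subset\mathbb R^N$ carries a probability measure for which (3) holds outside $S$, and almost every cue outside $S$ reaches a point of $S$ in finite time.

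To prove this, approximate $S$ by finite subsets and take a weak limit of their measures. The fields converge with their derivatives on compact sets disjoint from $S$, so (3) passes to the limit. The last paragraph of the preceding proof applies unchanged.

### B. Large exponents

If we ask only about cues with a clear best match, and allow a larger exponent, a simple rule gives exact recall.

**Theorem 3.** Let $0<\kappa\le1$ and $s\ge2(N+1)\kappa^{-1}\ln(8/\kappa)$. Let $S$ be finite with at least two points, and put $q_u=\operatorname{dist}(u,S\setminus\{u\})^N$. Every cue satisfying $(1+\kappa)|x-u|\le|x-v|$ for all memories $v\ne u$ reaches $u$.

This rule gives no guarantee for a cue that lies about equally far from two or more nearest memories, as happens outside any tight cluster. Theorem 1 covers those cues.

### C. Implementation and open cases

In the continuous-time network of Ref. 1, a charge is one gain factor on an intermediate neuron. The architecture and the cost of evaluating the force are unchanged. As in the projection rule (Ref. 15), however, the weights depend on the whole stored set.

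We have not estimated the growth of $A$ with $N$ or the cost of finding the charges. We have not treated the dynamics on the hypercube, and our arguments do not decide the case $s=N-1$.

## APPENDIX

*Proof of Lemma 1.* If $s>N$, take $\sigma\equiv1$. The positive terms in (5) sum to at least $10^{-s}$ and the negative terms to at most $CH^{N-s}$ in size. A large $H$ suffices.

Otherwise put $\alpha=N-s\in[0,1)$ and $\gamma=(1-\alpha)/2$, so that $s+1=N+2\gamma$. Let $P_t(x)=c_Nt(t^2+|x|^2)^{-(N+1)/2}$ be the Poisson kernel. It has integral 1 and satisfies $P_t*P_{t'}=P_{t+t'}$. By scaling,
$|x|^{-s}=c_s\int_0^\infty P_t(x)t^{\alpha-1}dt$ for some $c_s>0$. Set

$$Q_a=c_s\sum_{n\ge1}(n+a)^{\alpha-1}P_n .$$

For $a\ge1$ and $|x|\ge1$,

$$\big|Q_0(x)-|x|^{-s}\big|\le C|x|^{-s-1},\quad 0\le Q_0(x)-Q_a(x)\le Ca|x|^{-N-\gamma},\quad \sup Q_a\le Ca^{\alpha-1}.\tag{A1}$$

The first bound compares the sum and the integral of a unimodal function of $t$. The second uses $n^{\alpha-1}-(n+a)^{\alpha-1}\le an^{\alpha-2}$. The third uses $P_n\le Cn^{-N}$.

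For $R\ge1$, the sequence $k_n=(1+n/a)^{\alpha-1}e^{-n/R}$ is log-convex and has $k_0=1$. Kaluza's theorem (Ref. 16) says that for such a sequence

$$\Big(\sum_{n\ge0}k_n\zeta^n\Big)^{-1}=1-\sum_{n\ge1}f_n\zeta^n\qquad\text{with all }f_n\ge0.$$

Put $M=\sum k_n$ and $J=\sum f_nP_n$. Then $\int J=1-1/M<1$. Let $E=\bigcup_{z\in\Lambda}B(z,\frac12)$. The equation

$$w=1+J*(1_{E^c}w)$$

has a solution with $1\le w\le M$, given by its Neumann series. Write $\nu=1_Ew$ and $h=1_{E^c}w$, so that $h-J*h=1-\nu$. Convolving with $\delta_0+\sum_{n\ge1}k_nP_n$ gives $\sum_{n\ge1}k_nP_n*\nu=M-w$. With $e_a=c_sa^{\alpha-1}$, this becomes

$$Q_a*\nu=\tau-e_aw,\qquad \tau=e_aM+c_s\sum_{n\ge1}(n+a)^{\alpha-1}(1-e^{-n/R})P_n*\nu.\tag{A2}$$

We need two estimates with constants independent of $a$ and $R$:

$$w(x)\le C(1+|x-x'|)^{N+1}w(x'),\qquad\int_{B(x,\rho)}\nu\le C\rho^Nw(x).\tag{A3}$$

The first holds because it holds for each $P_n$ with $n\ge1$.

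For the second, let $\chi$ be a rescaled smooth cutoff between the indicators of $B(x,\rho)$ and $B(x,2\rho)$. We claim that

$$(P_n*\chi-\chi)(v)\le C\rho^NP_n(v-x).$$

If $n\ge\rho$ or $|v-x|\ge4\rho$, then $P_n*\chi$ itself obeys this bound. Otherwise the left side is at most $n\|(-\Delta)^{1/2}\chi\|_\infty\le Cn/\rho$, while $\rho^NP_n(v-x)\ge cn/\rho$. This proves the claim. Since $\sum f_n\le1$,

$$\int\chi\nu=\int\chi+\int h\,(J*\chi-\chi)\le C\rho^N[1+J*h(x)]=C\rho^Nw(x).$$

This proves (A3). Summing over dyadic shells gives

$$\int_{|v-x|\ge\rho}|v-x|^{-N-\gamma}\nu(v)\,dv\le C\rho^{-\gamma}w(x).\tag{A4}$$

Let $\sigma(z)$ be the mean of $w$ on $B(z,\frac12)$. It is comparable to $w(z)$, and (4) follows from (A3).

Given $\rho$, for large $a$ we have $Q_a(x)\le\frac12(|x|+11)^{-s}$ on $|x|\le\rho$. By (A1), (A2) and (A4), for $z\in\Lambda$,

$$\int(|z-v|+11)^{-s}\nu(v)\,dv\ge\tau(z)+(c-e_a-C\rho^{-\gamma})w(z)\ge\tau(z)+\tfrac c2w(z).\tag{A5}$$

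The term $cw(z)$ comes from $B(z,\frac12)$. The last inequality holds once $\rho$, and then $a$, are fixed large enough.

If $\operatorname{dist}(y,\Lambda)\ge H$, the same three formulas give

$$\int(|y-v|-11)^{-s}\nu(v)\,dv\le\tau(y)-(e_a-CaH^{-\gamma})w(y)\le\tau(y)-\tfrac12e_aw(y),\tag{A6}$$

once $H$ is fixed large enough.

Finally, $1-e^{-n/R}\le(n/R)^\gamma$ and $|\nabla P_n(x)|\le Cn(n+|x|)^{-N-2}$. The kernel defining $\tau$ therefore has gradient at most $CR^{-\gamma}(1+|x|)^{-N-\gamma}$. By (A3), $|\nabla\tau|\le CR^{-\gamma}w$, and hence

$$|\tau(y)-\tau(z)|\le C(L)R^{-\gamma}w(z).$$

Choose $R$ large in terms of $L$, and subtract (A6) from (A5). Since $w(y)$ is comparable to $\sigma(z')$, we obtain (5). □

*Proof of Lemma 2.* We use induction on $j$. The first bound in (7) is trivial while $\Lambda_j$ is a single point. Assume it for $j$.

We have $1\le Z_v\le CMb^{-N}$. Given $z\in\Lambda_{j+1}$, choose $v_0\in\Lambda_j$ within $r_j$ of it. Then

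$$\mu_j(v_0)\le CMb^{-N}g_{j+1}(z)\le CMb^{-N}\mu_{j+1}(z).\tag{A7}$$

For $|x-x'|\le b^{2\xi}$,

$$|\varphi(x)-\varphi(x')|\le pb^{2\xi}\big(\varphi(x)^{1/p}+b^\xi\big)^{p-1}\le Cb^\xi\big(\varphi(x)+b^{p\xi}\big).$$

The points $v$ contributing to (8) have total $\mu_j'$-charge at most $C\mu_j(v_0)$. The left side of (8) is thus at most $Cb^\xi(1+Mb^{p\xi-N})g_{j+1}(z)$. This proves (8) when $b\le1/M$.

For $\rho\le b^{2\xi-1}$, the first bound in (7) at level $j+1$ follows from (4) and (8). For larger $\rho$, the charge in $B(z,\rho r_{j+1})$ comes from $B(v_0,(\rho b+D+4)r_j)$, and $\rho b+D+4\le C\rho b^{1-2\xi}$. By induction and (A7), this charge is at most

$$CMb^{\epsilon-2\xi(N+\epsilon)}\rho^{N+\epsilon}\mu_{j+1}(z).$$

The power of $b$ is positive, so the induction closes for small $b$. The second bound in (7) follows from the bound on the distance traveled by charge. □

*Proof of Lemma 3.* Put $r_j=1$. Choose $z,z'\in\Lambda_j$ with $|x-z|\le2$ and $|y-z'|\le H+1$. Let $F(v)$ be the bracket in (5).

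Follow a unit of charge from $v\in\Lambda_j$ to its destination $u\in S$. If it is not exchanged in generation $j$, then $|u-v|\le4$, so

$$|x-u|^{-s}-|y-u|^{-s}\ge F(v).$$

The exchanged fraction is at most $C\theta$. For this fraction, $|u-v|\le D+4$ and $|y-u|\ge H$. The same inequality then holds up to an error $C(1+|v-z|)^{-s-1}+C(1+|v-z'|)^{-s-1}$. By (7),

$$W(x)-W(y)\ge\sum_vF(v)\mu_j(v)-C\theta[\mu_j(z)+\mu_j(z')].$$

Fix $\theta$ so that $C\theta\le c_0/2$. This choice does not involve $L$.

Now $|F(v)|\le C(L)(1+|v-z|)^{-s-1}$. Use (8) for $|v-z|\le b^{2\xi-1}$, and use (4) and (7) for the remaining terms. Replacing $\mu_j$ by $g_j(z)\sigma_j$ then changes the sum by $o(1)\mu_j(z)$ as $b\to0$. Also $g_j(z')/g_j(z)=1+o(1)$. Both errors are uniform in $S$, $j$ and the parameters. The claim follows from (5). □

*Proof of Lemma 4.* Here constants may also depend on $n,\beta,\delta$. We use the following form of Yomdin's theorem (Ref. 12). Let a real function on a ball in $\mathbb R^q$ have derivatives up to order $k$ bounded by a constant. For $\eta\le1$, its values at points where its gradient has norm at most $\eta$ are covered by $C\eta^{-q/k}$ intervals of length $\eta$. The constant $C$ depends only on $q$, $k$, the radius and the derivative bound.

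Put $r_j=1$ and $m=\mu_j(z)$, and suppose $\Phi\le\eta$. There is an admissible path on which both quantities in (9) are at most $2\eta m$. Let $y_0$ be its start. For $1\le i\le n$ make the following choices.

- Choose $y_i$ on the path with $|y_i-y_0|=iT$.
- Choose $z_i\in\Lambda_j$ within $H+1$ of $y_i$.
- Choose $v_i\in\Lambda_j$ within $H+1$ of a point of the path at distance $3H+15$ from $y_i$.

Then $|v_i-y_i|\ge2H+14$ and $|v_i-z_i|\le D$.

Fix in advance a maximal $\beta/4$-separated subset of the layer. For $0\le i\le n$, let $B_i$ be the ball of radius $\beta/2$ about a point of this subset within $\beta/4$ of $y_i$. There are at most $C$ possibilities for all the $B_i,z_i,v_i$. It suffices to treat one of them.

Condition on all parameters except $\lambda_i=\lambda_{j,v_i,z_i}$, $1\le i\le n$. This fixes $\mu_j$. It also fixes the final potential $W^v$ produced by a unit charge located at $v$ after the exchange of generation $j$. Therefore

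$$W=W_0+m\sum_it_i\psi_i,\qquad\psi_i=W^{z_i}-W^{v_i},\qquad t_i=\theta\lambda_i\mu_j(v_i)/m,$$

where $W_0$ is the potential obtained with all $\lambda_i=0$. By (7), the $t_i$ are independent variables with densities at most $C$.

On $B_i$ we have $\psi_i\ge(H+6)^{-s}-(2H+9)^{-s}>0$. On the other balls, $|\psi_i|\le(T/2)^{-s}$. Fix $T$ large in terms of $N,s,n$. For $\mathbf y=(y_0,\dots,y_n)\in B_0\times\dots\times B_n$, the matrix

$$\Gamma_{li}(\mathbf y)=\psi_i(y_l)-\psi_i(y_0)\qquad(1\le l,i\le n)$$

is then diagonally dominant and has a bounded inverse. Define $\Psi(\mathbf y)=-m^{-1}\Gamma^{-1}\big(W_0(y_l)-W_0(y_0)\big)_l$. Then

$$m^{-1}\big(W(y_l)-W(y_0)\big)_l=\Gamma(\mathbf y)\,[\mathbf t-\Psi(\mathbf y)].\tag{A8}$$

The balls stay at distance at least $\beta/2$ from $S$, and the differences and derivatives of the kernel decay at least as the power $-s-1$. By (7), $\Gamma$, $\Psi$ and their derivatives of each fixed order are bounded by constants.

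At the chosen points of the path, the left side of (A8) and its derivative in $\mathbf y$ are $O(\eta)$. Hence $\mathbf t-\Psi=O(\eta)$ there, and differentiating (A8) gives $\nabla\Psi=O(\eta)$.

Apply Yomdin's theorem to each component of $\Psi$, with $q=N(n+1)$ and $k=2q$. It confines each $t_i$ to a set of measure at most $C\eta^{1/2}$, determined by the conditioning. The probability is at most $C\eta^{n/2}$. □

*Proof of Lemma 5.* We use the local lemma in the following form (Ref. 14). Consider finitely many events determined by independent variables. Suppose each has probability at most $P$ and shares variables with at most $\Delta$ others. If $eP(\Delta+1)\le1$, all the events can be avoided.

We first determine which parameters affect $\Phi(j,z)$. Put $r_j=1$, and allow constants to depend on $n,\beta$. The quantities in (9) are integrals against $\mu/\mu_j(z)$ of the functions

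$$\chi(u)=\nabla_y|y-u|^{-s}\quad\text{or}\quad\chi(u)=|y-u|^{-s}-|y'-u|^{-s},$$

where $y,y'$ lie on admissible paths. On $S$, these functions and their local Lipschitz constants are bounded by $C(1+|u-z|)^{-s-1}$. Each integral equals

$$\sum_{v\in\Lambda_j}\frac{\mu_j(v)}{\mu_j(z)}\,\bar\chi(v),\tag{A9}$$

where $\bar\chi(v)$ is the mean of $\chi$ over the destinations of the charge at $v$.

By (7), the terms with $|v-z|>X$ contribute at most $CX^{-\epsilon}$. The number $\bar\chi(v)$ depends only on parameters of generations $j$ and later, located within $2D+4$ of $v$. Generations after $j+k$ move charge by at most $Cb^{k+1}$, so they affect (A9) by at most $Cb^{k+1}$. Earlier generations enter only through the ratios $\mu_j(v)/\mu_j(z)$.

*First stage: $\beta=1$.* Put $X=\eta^{-2/\epsilon}$. Let $\Phi^*$ be the value of $\Phi$ after setting to zero all parameters except those of generation $j$ within $X+D$ of $z$.

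For small $b$, (8) shows that the ratios in (A9) with $|v-z|\le X$ equal $(1+O(b^\xi))\sigma_j(v)/\sigma_j(z)$, whatever the parameters are. Thus

$$|\Phi-\Phi^*|\le C(\eta^2+b+b^\xi)\le\eta$$

if $\eta$, and then $b$, are small.

Draw the parameters uniformly from $[0,\frac12]$. By Lemma 4, each event $\{\Phi^*\le3\eta\}$ has probability at most $C\eta^{n/2}$. It shares parameters with at most $C\eta^{-2N/\epsilon}$ others. Fix $n=n_1>4N/\epsilon$, and then fix $\eta=\eta_1$ small. These choices depend only on $N,s$. The local lemma gives parameters with every $\Phi^*>3\eta_1$.

The sum (A9) is affine in the parameters of generation $j$. By (7), changing every parameter by at most $\delta$ changes $\Phi^*$ by at most $C\delta$. Fix $\delta\le\frac12$ with $C\delta\le\eta_1$. After any such change we still have $\Phi_{1,n_1}\ge\eta_1$.

*Second stage: $\beta=b$.* Now $b$ is fixed. Add to each parameter an independent variable uniform on $[0,\delta]$. Put $k=\lceil(2/\epsilon)\log_2(1/\eta)\rceil$ and $X=2^k$. Let $I$ consist of the parameters of generations $j-2k,\dots,j+k$ within $3(D+4)r_{j-2k}$ of $z$.

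Compare two choices of parameters that agree on $I$, with measures $\mu_i$ and $\tilde\mu_i$. Put

$$\pi_i=\tilde\mu_i/\mu_i,\qquad U_i=\Lambda_i\cap B(z,2(D+4)r_i).$$

By (7), $\max\pi_i\le C\min\pi_i$ on $U_i$.

Let $j-2k\le i<j$ and $x\in U_{i+1}$. By (6), $\pi_{i+1}(x)$ is the average of $\tilde\mu_i'(v)/\mu_i'(v)$ with weights $\omega_v(x)/g_{i+1}(x)$. Since the exchange parameters agree, each of these ratios is itself an average of values of $\pi_i$ on $U_i$. By (8), the weight vectors belonging to two points of $U_{i+1}$ are within $\frac12$ of each other in total variation.

The interval spanned by $\pi_{i+1}$ on $U_{i+1}$ therefore lies inside the interval spanned by $\pi_i$ on $U_i$, and is at most half as long. It follows that $\max\pi_{j-k}\le(1+C2^{-k})\min\pi_{j-k}$ on $U_{j-k}$.

Points of $\Lambda_j$ within $X$ of $z$ receive charge only from $U_{j-k}$. Their ratios in (A9) thus agree, for the two choices, up to a factor $1+O(2^{-k})$.

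Define $\Phi^*$ by setting the parameters outside $I$ to zero. We obtain $|\Phi-\Phi^*|\le C2^{-\epsilon k}\le\eta$ for small $\eta$. Each event $\{\Phi^*\le2\eta\}$ has probability at most $C\eta^{n/2}$. It shares parameters with at most $Ckb^{-8kN}\le C\eta^{-a}$ others, where $a$ depends on $N,s,b$ but not on $n$. Fix $n=n_2>2a$, and then fix $\eta=\eta_2$ small. The local lemma completes the proof. □

*Proof of Lemma 6.* Put $r_j=1$, and allow constants to depend on $n,\beta,\eta$. Let $y_0$ be the start of the arc. As long as possible, let $y_{i+1}$ be the first later point at distance $\ell$ from $y_i$. Let $m_i=\mu_j(z_i)$, where $z_i\in\Lambda_j$ is within $H+1$ of $y_i$, and put $G_i=W(y_i)-W(y_0)$.

The arc from $y_i$ to $y_{i+1}$ is admissible for $z_i$. Either $W$ increases on it by at least $\eta m_i$, or $|\nabla W|\ge\eta m_i$ at one of its points. By (7), the Hessian of $W$ is bounded by $Cm_i$ on this arc. In the second case, therefore, $|\nabla W|\ge\eta m_i/2$ on a subarc of length $c$. The increase of $W$ along a trajectory is the integral of $|\nabla W|$ with respect to length. In both cases,

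$$G_{i+1}-G_i\ge cm_i.\tag{A10}$$

On the other hand, $r^{-s}-(r+i\ell)^{-s}\le Ci^{1-\epsilon}r^{-s-1+\epsilon}$ for all $r>0$. Since $s+1>N+2\epsilon$, (7) gives, for $i\ge1$,

$$G_i\le Ci^{1-\epsilon}m_i\le Ci^{N+1}m_0.\tag{A11}$$

Together these imply $G_{i+1}\ge(1+ci^{\epsilon-1})G_i$ and $G_1\ge cm_0$. Hence $G_i\ge cm_0\exp(ci^\epsilon)$. Comparison with (A11) bounds the number of points $y_i$. □

*Proof of Theorem 2.* Suppose every finite set admits $A$-faithful charges. Constants may now depend on $A$. If $y$ lies on the trajectory of $x$, then

$$|x-y|\le A[d(x)+d(y)].\tag{A12}$$

Indeed, for a fixed travel time and almost every $x$, both points satisfy (2) with the same memory. Continuity extends the inequality to all $x$.

*Case $s\le N-2$.* Take $S=\mathbb Z^N\cap B(0,n)$, and let $\Omega$ be the basin of the origin. The reversed flow exists for all time. It does not decrease volume, because $\Delta W\le0$. Its time-one map sends $\Omega$ into itself and omits a neighborhood of the origin. Hence $\Omega$ has infinite volume.

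Some trajectory ending at the origin therefore crosses the sphere $|x|=n/2$, where $d\le\sqrt N$. For large $n$ this contradicts (A12).

*Case $N-2<s<N-1$.* Here $s>1$. Let $I$ be the segment from $0$ to $3e_1$, and let $T_\rho$ be its open $\rho$-neighborhood. Put $\Omega_\rho=B(0,1)\cup T_\rho$. Store $S=\Omega_\rho\cap\delta\mathbb Z^N$ with faithful charges of total mass 1, and define

$$\Theta(x)=\delta\int(\delta+|x-u|)^{-s-2}\mu(du).$$

Let $x$ be the center of a lattice cell in a fixed compact subset of $\Omega_\rho$. We claim that $|\nabla W(x)|\le C\Theta(x)$ for small $\delta$.

There is a segment of length $(2A\sqrt N+1)\delta$, in the direction of $\nabla W(x)$, that starts in $B(x,\delta/4)$ and stays at distance $c\delta$ from the lattice. This holds because only boundedly many lattice points must be avoided. In the $c\delta/2$-neighborhood of the segment, the field differs from $\nabla W(x)$ by at most $C\Theta(x)$. If $|\nabla W(x)|/\Theta(x)$ were large, a trajectory would follow the whole segment and violate (A12). This proves the claim.

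Put $W^\delta(y)=\int(\delta^2+|y-u|^2)^{-s/2}\mu(du)$. On the cell of $x$, its gradient differs from $\nabla W(x)$ by at most $C\Theta(x)$. Thus $|\nabla W^\delta|\le C\Theta$ on compact subsets of $\Omega_\rho$. But

$$\int\Theta=C\delta^{N-1-s}\to0\qquad(\delta\to0).$$

Any weak limit $\mu_\rho$ of the charges therefore has a potential that is constant almost everywhere on the connected set $\Omega_\rho$.

Averaging over the unit ball shows that this constant is at most $C$. Averaging over $T_\rho$ shows that it is at least $c\rho^{1-s}\mu_\rho(\overline{T_\rho})$. Consequently $\mu_\rho(\overline{T_\rho})\le C\rho^{s-1}\to0$ as $\rho\to0$.

Along a diagonal sequence, the stored sets converge to $\overline{B(0,1)}\cup I$, while their charges converge to a probability measure on the closed unit ball. The limiting field is smooth outside that ball and has a strictly inward radial component there. Its trajectories that meet $I$ fill a null set, since $N\ge3$.

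Given $\kappa>0$, there is thus a limiting trajectory that avoids $I$, starts within $\kappa$ of $2e_1$, and reaches $|y|=1+\kappa$. The fields converge with their derivatives near this arc, so (A12) passes to the limit. It gives $1-2\kappa\le2A\kappa$, which is false for small $\kappa$. □

*Proof of Theorem 3.* Write $\rho_v=q_v^{1/N}$. For a cue $x$ as in the statement, let $d_2=\min_{v\ne u}|x-v|$.

The balls $B(v,\rho_v/2)$ are disjoint, and $\rho_v\le|u-v|\le2|x-v|$ for $v\ne u$. By comparing volumes, the memories $v\ne u$ within $R$ of $x$ have total charge at most $(4R)^N$. Since $s\ge2N$,

$$\sum_{v\ne u}q_v|x-v|^{-s-1}\le2\cdot4^Nd_2^{N-s-1}.$$

Also $\rho_u\ge\kappa d_2/2$. Let $F$ be the magnitude of the force due to $u$. The total force from the other memories is at most

$$2(8/\kappa)^N(1+\kappa)^{-s-1}F\le\kappa F/4.$$

Hence $|x-u|$ decreases at rate at least $(1-\kappa/4)F$, and each $|x-v|$ decreases at rate at most $(1+\kappa/4)F$. Since $(1+\kappa)(1-\kappa/4)>1+\kappa/4$, the assumed inequalities persist along the trajectory, and it reaches $u$. □

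---

1. A. Dembo and O. Zeitouni, Phys. Rev. A **37**, 2134 (1988).
2. C. M. Bachmann, L. N. Cooper, A. Dembo, and O. Zeitouni, Proc. Natl. Acad. Sci. U.S.A. **84**, 7529 (1987).
3. J. J. Hopfield, Proc. Natl. Acad. Sci. U.S.A. **79**, 2554 (1982).
4. M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet, J. Stat. Phys. **168**, 288 (2017).
5. H. Ramsauer *et al.*, arXiv:2008.02217.
6. C. Lucibello and M. Mézard, arXiv:2304.14964.
7. R. Chaudhuri and I. Fiete, arXiv:1704.02019.
8. F. Nazarov, M. Sodin, and A. Volberg, Geom. Funct. Anal. **17**, 887 (2007); S. Chatterjee, R. Peled, Y. Peres, and D. Romik, Ann. Math. **172**, 617 (2010).
9. P. Indyk and R. Motwani, in *Proceedings of the 30th ACM Symposium on Theory of Computing* (1998), p. 604.
10. A. L. Vol'berg and S. V. Konyagin, Math. USSR Izv. **30**, 629 (1988).
11. G. David, M. Engelstein, and S. Mayboroda, Duke Math. J. **170**, 455 (2021).
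12. Y. Yomdin, Math. Ann. **264**, 495 (1983); Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis* (Springer, Berlin, 2004).
13. S. K. Donaldson, J. Differential Geom. **44**, 666 (1996).
14. P. Erdős and L. Lovász, in *Infinite and Finite Sets* (North-Holland, Amsterdam, 1975), p. 609; N. Alon and J. H. Spencer, *The Probabilistic Method* (Wiley, New York), Chap. 5.
15. L. Personnaz, I. Guyon, and G. Dreyfus, J. Phys. (Paris) Lett. **46**, L359 (1985).
16. T. Kaluza, Math. Z. **28**, 161 (1928).
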